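\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\de}{\mathrm d}
\newcommand{\ex}{\mathrm e}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}

\title[The quantum interpolation method]{The interpolation method for quantum Hamiltonians: a necessary and sufficient condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine what replaces the metric condition of the interpolation method when the Hamiltonians do not commute. For centered Gaussian Hermitian $n\times n$ matrices $X,Y$, the inequality $\E\log\Tr\ex^{H+X}\le\E\log\Tr\ex^{H+Y}$ holds for every Hermitian $H$ if and only if $\E|(u,Xv)|^2\le\E|(u,Yv)|^2$ for all orthogonal $u,v\in\mathbb C^n$. The criterion is the same for the largest eigenvalue. It is also the same when the trace is replaced by any irreducible polynomial character of $GL(n)$ other than a power of the determinant. We give examples that satisfy it and violate the Sudakov--Fernique hypothesis.
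\end{abstract}

\maketitle

\section{Introduction}

Gaussian interpolation compares two disordered systems by deforming one into the other and controlling the sign of a derivative. Guerra and Toninelli \cite{GT} used it to obtain the thermodynamic limit of the Sherrington--Kirkpatrick model. For classical systems the sign is decided by geometry. Boccagna and Gabrielli \cite{BG} point out that $\E\log\sum_iw_i\ex^{X_i}$ depends on a centered Gaussian vector $X$ only through the $L^2$ distances between its components, and that it increases with each distance, whatever the positive weights $w_i$. The inequality also appears in Chatterjee's proof \cite{Ch} of the Sudakov--Fernique theorem. Its zero temperature form with deterministic shifts is in \cite{Vi}.

In a quantum system the vector $X$ becomes a Hermitian matrix. The weights become a deterministic Hamiltonian $H$, which need not commute with $X$, and the quantity of interest is $\E\log\Tr\ex^{H+X}$. The interpolation formula survives, but its derivative has no evident sign. Crawford \cite{Cr} obtained the thermodynamic limit in a transverse field by passing to a path integral and constraining the self-overlap. Manai and Warzel \cite{MW2} note that the classical monotonicity of the $p$-spin pressure in even $p$ has no known quantum counterpart.

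Two general sufficient conditions are in common use for matrices. The first is that $Y$ is obtained from $X$ by adding independent noise, so that Jensen's inequality applies; see \cite[Fact 2.2]{Tr}, and \cite{CL} for quantum spin systems. The second is the Sudakov--Fernique hypothesis for the process $u\mapsto(u,Xu)$ on the unit sphere. It controls the largest eigenvalue; see \cite{DS} and the recent paper \cite{CY}. Upper bounds for $\E\log\Tr\ex^{\beta X}$ in terms of the covariance are given in \cite{Ba}. We are not aware of previous work on the exact condition.

Here we ask which structure plays the role of the metric of \cite{BG} for centered Gaussian Hamiltonians in finite dimension. The answer is the family of transition rates $\E|(u,Xv)|^2$ between orthonormal states. The quenched free energies of $H+X$ and $H+Y$ are ordered for every $H$ exactly when these rates are ordered. In that case the inequality is strict for every $H$, unless the traceless parts of $X$ and $Y$ have the same law. We allow all the matrices to share a block structure. Rates are then compared within a block and $L^2$ distances between blocks, so that the result of \cite{BG} is the case of blocks of size one.

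The condition does not depend on the temperature, which may be zero, or on the statistics of the particles. It involves only two one-particle states at a time, yet it is necessary and sufficient for $k$ free fermions on $n>k$ sites, for $k$ free bosons, and for every irreducible polynomial representation of $GL(n)$ of dimension larger than one. This rests on an inequality between the first and second logarithmic derivatives of Schur polynomials.

As an application, we show that breaking time reversal symmetry raises the quenched free energy of a Gaussian matrix with a positive semidefinite variance profile. Neither of the two usual conditions holds in this example. The necessity part also shows where the method stops. For diagonal disorder and arbitrary $H$, it is not enough that the metrics are ordered: the difference of their squares must be a squared Euclidean metric. In particular the Guerra--Toninelli inequality fails for some $H$. No new thermodynamic limit is claimed.

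\smallskip

Section 2 contains the interpolation formula, the relation between distances and rates, and the main theorem.

Section 3 treats the examples, starting from those in which the condition holds and ending with mean field spin glasses.

Two elementary lemmas are postponed to the Appendix.

\section{The quantum interpolation method}

\subsection{The interpolation formula}

Let $n\ge2$. The scalar product $(\cdot,\cdot)$ of $\mathbb C^n$ is antilinear in the first argument, and $P_u$ is the projection on a unit vector $u$. For a Hermitian matrix $B$ we write $B_{uv}\coloneqq(u,Bv)$, and $B_{ij}\coloneqq B_{e_ie_j}$ when a basis $(e_i)$ is given. The eigenvalues of $B$ are $\lambda_1(B)\ge\dots\ge\lambda_n(B)$, its operator norm is $\|B\|$, and its traceless part is $B^\circ\coloneqq B-n^{-1}(\Tr B)\mathbb I$.

Fix an orthogonal decomposition of $\mathbb C^n$ into nonzero subspaces, called \emph{sectors}. Let $\mathcal A$ be the real vector space of Hermitian matrices that leave each sector invariant. With one sector, $\mathcal A$ contains all Hermitian matrices. With $n$ sectors it consists of diagonal matrices, and this is the classical case. An orthonormal basis is \emph{adapted} if each of its vectors lies in a sector. Every $A\in\mathcal A$ has an adapted eigenbasis. A \emph{Gaussian Hamiltonian} is a centered, possibly degenerate, Gaussian random element of $\mathcal A$. The factor $-\beta$ is absorbed in the matrices.

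Let $\mu=(\mu_1\ge\dots\ge\mu_n\ge0)$ be an integer partition, $|\mu|\coloneqq\sum_i\mu_i$, and let $s_\mu$ be the Schur polynomial in $n$ variables. We define
\begin{equation}\label{def}
\begin{gathered}
f(x)\coloneqq\log s_\mu(\ex^{x_1},\dots,\ex^{x_n}),\\
F_\mu(A)\coloneqq f(\lambda(A)),\qquad G_\mu(A)\coloneqq\sum_i\mu_i\lambda_i(A).
\end{gathered}
\end{equation}
For $\mu=(1,0,\dots,0)$ we have $F_\mu(A)=\log\Tr\ex^A$ and $G_\mu=\lambda_1$. This case covers interacting systems, with $\mathbb C^n$ the whole Hilbert space. For $\mu=(1^k,0^{n-k})$ and $\mu=(k,0,\dots,0)$, $\ex^{F_\mu(A)}$ is the canonical partition function of $k$ free fermions and of $k$ free bosons with one-particle Hamiltonian $-A$. We call $\mu$ \emph{nontrivial} if $\mu_1>\mu_n$. Otherwise $F_\mu=G_\mu=\mu_1\Tr$ is linear.

We use the Gelfand--Tsetlin formula for $s_\mu$ (see \cite[I.5]{Mac}). Let $\mathcal T_\mu$ be the set of integer arrays $\nu=(\nu^k_i)_{1\le i\le k\le n}$ such that
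\[
\nu^n=\mu,\qquad \nu^{k+1}_i\ge\nu^k_i\ge\nu^{k+1}_{i+1}.
\]
Put $w_k(\nu)\coloneqq|\nu^k|-|\nu^{k-1}|$, with $|\nu^0|=0$. Then
\begin{equation}\label{gt}
\ex^{f(x)}=\sum_{\nu\in\mathcal T_\mu}\exp\Big(\sum_kx_kw_k(\nu)\Big).
\end{equation}
We denote by $\langle\cdot\rangle$, $\Cov$ and $\Var$ the mean, covariance and variance for the probability on $\mathcal T_\mu$ proportional to these summands. Thus $\partial_if=\langle w_i\rangle$ and $\partial_i\partial_jf=\Cov(w_i,w_j)$. The second derivatives are bounded, and $\sum_j\partial_i\partial_jf=0$ because $\sum_jw_j=|\mu|$.

The integers $\delta_k(\nu)\coloneqq\sum_{i\le k}(\mu_i-\nu^k_i)$ are nonnegative, and they all vanish only for the array $\nu^k_i=\mu_i$. Summing by parts in \eqref{gt} we get
\begin{equation}\label{gap}
F_\mu(A)-G_\mu(A)=\log\sum_{\nu\in\mathcal T_\mu}\exp\Big(-\sum_{k<n}\delta_k(\nu)\big(\lambda_k(A)-\lambda_{k+1}(A)\big)\Big).
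\end{equation}
Hence $0\le F_\mu-G_\mu\le\log|\mathcal T_\mu|$, and $\beta^{-1}F_\mu(\beta A)\to G_\mu(A)$ uniformly as $\beta\to\infty$.

The function $F_\mu$ is smooth, since $\ex^{F_\mu(A)}$ is positive and is a polynomial in the quantities $\Tr\ex^{kA}$. We write $F_\mu''(A)[B]$ for the second derivative of $s\mapsto F_\mu(A+sB)$ at $s=0$. For $i\ne j$ set
\begin{equation}\label{ab}
a_{ij}(x)\coloneqq-\partial_i\partial_jf(x),\qquad
b_{ij}(x)\coloneqq\frac{\partial_if(x)-\partial_jf(x)}{x_i-x_j}.
\end{equation}
By the symmetry of $f$ the last numerator vanishes when $x_i=x_j$, so $b_{ij}$ extends to a bounded continuous function on $\mathbb R^n$. The next lemma is a case of the standard formula for the Hessian of a spectral function (compare \cite{LS}).

\begin{lemma}\label{hess}
Let $(e_i)$ be an orthonormal eigenbasis of a Hermitian matrix $A$, with eigenvalues $x_i$. For every Hermitian $B$,
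\begin{equation}\label{hessf}
F_\mu''(A)[B]=\sum_{i<j}\Big(a_{ij}(x)(B_{ii}-B_{jj})^2+2b_{ij}(x)|B_{ij}|^2\Big).
\end{equation}
\end{lemma}

\begin{proof}
By continuity we may suppose that the $x_i$ are distinct. The eigenvalues of $A+sB$ are then \cite[Chapter II]{Ka}
\begin{equation}\label{pert}
x_i+sB_{ii}+s^2\sum_{j\ne i}\frac{|B_{ij}|^2}{x_i-x_j}+O(s^3).
\end{equation}
The chain rule gives $F_\mu''(A)[B]=\sum_{i,j}\partial_i\partial_jf\,B_{ii}B_{jj}+2\sum_{i<j}b_{ij}|B_{ij}|^2$. Since $\partial_i^2f=\sum_{j\ne i}a_{ij}$, this is \eqref{hessf}.
\end{proof}

The interpolation formula \cite[Lemma 2.1]{BG} takes the following form.

\begin{lemma}\label{interp}
Let $X,Y$ be independent Gaussian Hamiltonians. For deterministic $A\in\mathcal A$ put $\Gamma(A)\coloneqq\E F_\mu''(A)[Y]-\E F_\mu''(A)[X]$. Then, for $H\in\mathcal A$,
\[
\E F_\mu(H+Y)-\E F_\mu(H+X)=\frac12\int_0^1\E\,\Gamma\big(H+\sqrt{1-t}\,X+\sqrt t\,Y\big)\,\de t.
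\]
\end{lemma}

\begin{proof}
Write $X$ and $Y$ as linear combinations of fixed matrices with independent standard Gaussian coefficients. Differentiate $\E F_\mu(H+\sqrt{1-t}X+\sqrt tY)$ for $t\in(0,1)$ and integrate by parts in each coefficient. This is allowed because the Hessian \eqref{hessf} is bounded.
\end{proof}

\subsection{Covariances, metrics and rates}

To a Gaussian Hamiltonian $X$ we associate a distance and a rate,
\begin{equation}\label{dr}
d_X(u,v)\coloneqq\sqrt{\E(X_{uu}-X_{vv})^2},\qquad r_X(u,v)\coloneqq\E|X_{uv}|^2.
\end{equation}
The first is defined for unit vectors and is the $L^2$ metric of the process $u\mapsto X_{uu}$. The second is defined for orthonormal pairs and is the coefficient that appears in Fermi's golden rule. Both depend only on $X^\circ$.

We write $X\preceq Y$ when
\begin{align}
r_X(u,v)&\le r_Y(u,v)&&\text{for all orthonormal $u,v$ in the same sector},\label{c1}\\
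d_X(u,v)&\le d_Y(u,v)&&\text{for all unit $u,v$ in two different sectors}.\label{c2}
\end{align}
With one sector only \eqref{c1} is present, and in the classical case only \eqref{c2}.

Distances and rates are related through superpositions. For orthonormal $u,v$ and $\zeta\in\{1,\mathrm i\}$, consider the orthonormal pair
\[
u_\zeta\coloneqq\frac{u+\zeta v}{\sqrt2},\qquad v_\zeta\coloneqq\frac{u-\zeta v}{\sqrt2}.
\]
For Hermitian $B$ we have
\[
B_{u_\zeta u_\zeta}-B_{v_\zeta v_\zeta}=2\operatorname{Re}(\zeta B_{uv}),\qquad
B_{u_\zeta v_\zeta}=\tfrac12(B_{uu}-B_{vv})-\mathrm i\operatorname{Im}(\zeta B_{uv}).
\]
Taking squared moduli and summing over the two values of $\zeta$, we obtain
\begin{align}
\sum_\zeta d_X^2(u_\zeta,v_\zeta)&=4r_X(u,v),\label{id1}\\
\sum_\zeta r_X(u_\zeta,v_\zeta)&=\tfrac12d_X^2(u,v)+r_X(u,v).\label{id2}
\end{align}

The difference of the covariances of $Y$ and $X$ is the quadratic form
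\[
Q(K)\coloneqq\E(\Tr KY)^2-\E(\Tr KX)^2,\qquad K\text{ Hermitian}.
\]
We write $Q(\cdot,\cdot)$ for its bilinear form. Note that $Q(P_u-P_v)=d_Y^2(u,v)-d_X^2(u,v)$. Together with \eqref{id1} this gives
\begin{equation}\label{chain}
Q\ge0\quad\Longrightarrow\quad d_X\le d_Y\text{ on all pairs of unit vectors}\quad\Longrightarrow\quad X\preceq Y.
\end{equation}
The first two statements are the usual conditions recalled in the Introduction. We will see in Section 3 that the last implication cannot be reversed.

The following lemma extends the description in \cite{BG} of Gaussian vectors that have the same metric.

\begin{lemma}\label{rigid}
We have both $X\preceq Y$ and $Y\preceq X$ if and only if $X^\circ$ and $Y^\circ$ have the same law.
\end{lemma}

\begin{proof}
The ``if'' part is clear. Suppose that equality holds throughout \eqref{c1} and \eqref{c2}. By \eqref{id2}, $Q(P_u-P_v)=0$ for orthonormal pairs in the same sector. For arbitrary unit vectors in one sector, $P_u-P_v$ is traceless and has rank at most two. It is therefore zero or a multiple of $P_{u'}-P_{v'}$, with $u',v'$ orthonormal in that sector. Hence $Q(P_u-P_v)=0$ whenever each of $u,v$ lies in a sector.

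Fix one such vector $o$. By polarization $Q(P_u-P_o,P_v-P_o)=0$. The matrices $P_u-P_o$ span the traceless elements of $\mathcal A$, so $X^\circ$ and $Y^\circ$ have the same covariance.
\end{proof}

\begin{remark}
Let $\mathcal L(\varrho)\coloneqq\frac12\E[X,[X,\varrho]]-\frac12\E[Y,[Y,\varrho]]$. With one sector, \eqref{c1} reads $(v,\mathcal L(P_u)v)\ge0$ for $u\perp v$. This is Kossakowski's condition \cite{Ko} for the semigroup $\ex^{t\mathcal L}$ to preserve positivity. We do not use this interpretation.
\end{remark}

\subsection{A necessary and sufficient condition}

Our main result is the following.

\begin{theorem}\label{main}
Let $X,Y$ be centered Gaussian random elements of $\mathcal A$. Fix a nontrivial partition $\mu$, and let $\Phi$ be either $F_\mu$ or $G_\mu$. Then
\begin{equation}\label{ineq}
\E\,\Phi(H+X)\le\E\,\Phi(H+Y)\qquad\forall\,H\in\mathcal A
\end{equation}
if and only if $X\preceq Y$.

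Moreover, if $X\preceq Y$ and the laws of $X^\circ$ and $Y^\circ$ differ, then for $\Phi=F_\mu$ the inequality is strict for every $H\in\mathcal A$.
\end{theorem}

The relation $X\preceq Y$ does not involve $\mu$ and is unchanged when both matrices are multiplied by $\beta\neq0$. So a comparison for all $H$, at one temperature and for one nontrivial $\mu$, implies the comparison at all temperatures and for all $\mu$. Taking $n$ sectors, $\mu=(1,0,\dots,0)$ and $H$ the diagonal matrix of the logarithms of the weights, we recover the inequality of \cite{BG,Ch}.

Inside a sector the hypothesis gives no sign to $d_Y^2-d_X^2$. The terms of \eqref{hessf} containing $a_{ij}$ may therefore contribute with the wrong sign, and they have to be absorbed by those containing $b_{ij}$. We first prove the inequality that makes this possible.

\begin{lemma}\label{schur}
Let $\mu$ be nontrivial. For all $x\in\mathbb R^n$ and $i\ne j$,
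\begin{equation}\label{key}
0<2a_{ij}(x)\le b_{ij}(x).
\end{equation}
\end{lemma}

We use the FKG inequality \cite{FKG} in its simplest form: under the uniform measure on a finite distributive lattice, increasing functions have nonnegative covariance. Correlation inequalities for Schur polynomials have been derived from lattices of tableaux in \cite{CP}, and the first step below is a standard argument of this type. The main point is the second step.

\begin{proof}
\emph{Step 1: positivity.} The set $\mathcal T_\mu$ is closed under entrywise maxima and minima. Let $\nu,\nu'$ be independent samples from $\langle\cdot\rangle$, and let $\Sigma\coloneqq\nu+\nu'$. The exponent in \eqref{gt} is linear in $\nu$. Thus, conditionally on $\Sigma$, the array $\nu$ is uniform on
\[
\{\nu\in\mathcal T_\mu:\ \Sigma-\nu\in\mathcal T_\mu\},
\]
and by symmetry its conditional mean is $\Sigma/2$. This set is again closed under maxima and minima, so it is a distributive lattice. Denote by $\Cov_\Sigma$ the covariance under its uniform measure. If $\xi,\eta$ are sums of entries of the array, then
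\begin{equation}\label{fkg}
\Cov(\xi,\eta)=\tfrac12\big\langle(\xi(\nu)-\xi(\nu'))(\eta(\nu)-\eta(\nu'))\big\rangle
=2\big\langle\Cov_\Sigma(\xi,\eta)\big\rangle\ge0.
\end{equation}
The nonnegative numbers $\Cov_\Sigma(\xi,\eta)$ do not depend on $x$, and neither does the support of $\Sigma$. So if $\Cov(\xi,\eta)$ vanishes at one $x$, it vanishes at all $x$.

Since $w_1=\nu^1_1$ and $w_n=|\mu|-|\nu^{n-1}|$, we have $a_{1n}=\Cov(\nu^1_1,|\nu^{n-1}|)$. This function is thus everywhere positive or identically zero. In the second case all the $a_{ij}$ vanish by symmetry, and then $\Var w_i=0$ for every $i$. This is impossible, because $\mu$ and all its permutations are values of $w$. By symmetry, $a_{ij}>0$ for all $i\ne j$.

\smallskip
\emph{Step 2: the upper bound.} By symmetry and continuity it suffices to consider $i=1$, $j=2$ and $t\coloneqq(x_1-x_2)/2>0$. Put
\[
S\coloneqq w_1+w_2=\nu^2_1+\nu^2_2,\qquad M\coloneqq w_1-w_2=2\nu^1_1-S,\qquad L\coloneqq\nu^2_1-\nu^2_2+1.
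\]
Then
\begin{equation}\label{abM}
4a_{12}=\Var M-\Var S,\qquad 2b_{12}=\langle M\rangle/t.
\end{equation}
Condition on the rows $\nu^2,\dots,\nu^n$. The variable $M$ takes the $L$ values $-(L-1),-(L-3),\dots,L-1$, with weights $\ex^{tM}$ whose sum is $\sinh(Lt)/\sinh t$. Set
\begin{equation}\label{phipsi}
\phi(y)\coloneqq y\coth y,\qquad\psi(y)\coloneqq\frac{y^2}{\sinh^2y}.
\end{equation}
Differentiating the logarithm of this sum in $t$, we find that the conditional mean and variance of $M$ are
\[
m(L)=\frac{\phi(Lt)-\phi(t)}{t},\qquad\chi(L)=\frac{\psi(t)-\psi(Lt)}{t^2}.
\]
By Lemma \ref{hyp}, $\phi+\psi$ is nondecreasing and $0\le\phi'\le1$ on $(0,\infty)$. The first fact gives $\chi(L)\le m(L)/t$. The second shows that $m$ is a $1$-Lipschitz function of $L$. Using also \eqref{fkg},
\[
\Var m(L)\le\Var L=\Var S-4\Cov(\nu^2_1,\nu^2_2)\le\Var S.
\]
Consequently
\[
\Var M=\langle\chi(L)\rangle+\Var m(L)\le\langle M\rangle/t+\Var S.
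\]
By \eqref{abM} this is $4a_{12}\le2b_{12}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Write $\Delta_r\coloneqq r_Y-r_X$ and $\Delta_d\coloneqq d_Y^2-d_X^2$. We may take $X$ and $Y$ independent.

\smallskip
\emph{Sufficiency.} Suppose $X\preceq Y$. Let $A\in\mathcal A$ and choose an adapted eigenbasis $(e_i)$. By Lemma \ref{hess},
\[
\Gamma(A)=\sum_{i<j}\Gamma_{ij},\qquad
\Gamma_{ij}\coloneqq a_{ij}\Delta_d(e_i,e_j)+2b_{ij}\Delta_r(e_i,e_j).
\]
Put $u=e_i$ and $v=e_j$. If $u,v$ lie in different sectors, then $X_{uv}=Y_{uv}=0$, and $\Gamma_{ij}=a_{ij}\Delta_d(u,v)\ge0$ by \eqref{c2}. If they lie in the same sector, so do $u_\zeta,v_\zeta$, and \eqref{id2} gives
\begin{equation}\label{decomp}
\Gamma_{ij}=2a_{ij}\sum_\zeta\Delta_r(u_\zeta,v_\zeta)+2(b_{ij}-a_{ij})\Delta_r(u,v).
\end{equation}
This is nonnegative by \eqref{c1} and Lemma \ref{schur}. Lemma \ref{interp} now yields \eqref{ineq} for $F_\mu$. Applying it to $\beta H,\beta X,\beta Y$, dividing by $\beta$ and letting $\beta\to\infty$, we obtain \eqref{ineq} for $G_\mu$.

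\smallskip
\emph{Strictness.} Suppose $X\preceq Y$ and that equality holds for $F_\mu$ at some $H$. By Lemma \ref{interp}, $\Gamma(A)=0$ for some $A\in\mathcal A$. The coefficients $a_{ij}$ and $b_{ij}-a_{ij}$ are strictly positive, so all the differences that they multiply vanish. With \eqref{id2} this gives $\Delta_r(e_i,e_j)=\Delta_d(e_i,e_j)=0$ for all $i\ne j$. By Lemma \ref{basis}, $X^\circ$ and $Y^\circ$ have the same law.

\smallskip
\emph{Necessity.} Assume \eqref{ineq}, and choose $q$ with $\kappa\coloneqq\mu_q-\mu_{q+1}>0$. Let $u,v$ be a pair as in \eqref{c1} or \eqref{c2}. Complete it to an adapted basis, numbered so that $e_q=u$ and $e_{q+1}=v$. For $h_1\ge\dots\ge h_n$ and $R>0$ set
\[
H\coloneqq\sum_ih_iP_{e_i}\in\mathcal A,\qquad
\Phi_R(B)\coloneqq\Phi(RH+B)-R\sum_i\mu_ih_i.
\]
We know that $\E\Phi_R(X)\le\E\Phi_R(Y)$, and we let $R\to\infty$.

Suppose first that $u,v$ are in the same sector. Take the $h_i$ distinct. Then $G_\mu$ is smooth near $H$, and by \eqref{pert}
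\[
G_\mu(H+B)=\sum_i\mu_i(h_i+B_{ii})+\sum_{i<j}\frac{\mu_i-\mu_j}{h_i-h_j}|B_{ij}|^2+O(\|B\|^3).
\]
The bound on the remainder holds for all $B$, because the other terms grow at most quadratically. Since $G_\mu(RH+X)=R\,G_\mu(H+X/R)$ and $X$ is centered, for $\Phi=G_\mu$ we get
\begin{equation}\label{asym}
\E\Phi_R(X)=\frac1R\sum_{i<j}\frac{\mu_i-\mu_j}{h_i-h_j}\,r_X(e_i,e_j)+O(R^{-2}).
\end{equation}
The same expansion holds for $\Phi=F_\mu$. Indeed, let $c\coloneqq\min_k(h_k-h_{k+1})>0$. All the eigenvalue gaps of $RH+X$ are at least $Rc-2\|X\|$, so \eqref{gap} gives
\[
0\le\E(F_\mu-G_\mu)(RH+X)\le|\mathcal T_\mu|\,\ex^{-Rc}\,\E\ex^{2\|X\|}.
\]
Comparing \eqref{asym} for $X$ and for $Y$, we find
\[
\sum_{i<j}\frac{\mu_i-\mu_j}{h_i-h_j}\,\Delta_r(e_i,e_j)\ge0.
\]
Multiply by $h_q-h_{q+1}$ and let $h_{q+1}\uparrow h_q$, with the other $h_i$ fixed. The limit is $\kappa\Delta_r(u,v)\ge0$, which proves \eqref{c1}.

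Suppose now that $u,v$ are in different sectors. Take $h_q=h_{q+1}$ and all the other gaps positive. For $B\in\mathcal A$ we have $B_{uv}=0$. By first order degenerate perturbation theory \cite[Chapter II]{Ka}, $\lambda_i(RH+B)-Rh_i$ tends to $B_{ii}$ for $i\ne q,q+1$. For $i=q$ and $i=q+1$ it tends to the larger and to the smaller of $B_{uu},B_{vv}$. Hence the $q$-th gap tends to $D\coloneqq|B_{uu}-B_{vv}|$ and the others diverge.

In \eqref{gap} only the arrays with $\delta_k=0$ for all $k\ne q$ survive. In such an array the only free entry is $\nu^q_q\in[\mu_{q+1},\mu_q]$, so $\delta_q$ takes each of the values $0,\dots,\kappa$ once. Therefore $\Phi_R(B)\to\ell(B)+\theta(D)$, where $\ell$ is linear and
\[
\theta(D)=\frac{\kappa D}2\quad\text{if }\Phi=G_\mu,\qquad
\theta(D)=\log\sum_{j=0}^\kappa\cosh\Big(\big(\tfrac\kappa2-j\big)D\Big)\quad\text{if }\Phi=F_\mu.
\]
Since $|\Phi_R(B)|\le|\mu|\,\|B\|+\log|\mathcal T_\mu|$, dominated convergence gives
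\[
\E\,\theta\big(d_X(u,v)|g|\big)\le\E\,\theta\big(d_Y(u,v)|g|\big),
\]
with $g$ a standard Gaussian variable. In both cases $\theta$ is strictly increasing on $[0,\infty)$, and \eqref{c2} follows.
\end{proof}

Large partitions lead to classical spins. For Hermitian $A,B$ let
\[
I(A,B)\coloneqq\int_{U(n)}\ex^{\Tr(AUBU^*)}\,\de U,
\]
where $\de U$ is the Haar probability. For $B$ of rank one this is the partition function of a spherical model with complex spins and couplings $A$.

\begin{corollary}\label{hciz}
If $X\preceq Y$, then $\E\log I(H+X,B)\le\E\log I(H+Y,B)$ for every $H\in\mathcal A$ and every Hermitian $B$.
\end{corollary}

\begin{proof}
Adding a multiple of $\mathbb I$ to $B$ changes both sides by the same amount, so we may suppose $B\ge0$. Let $\rho=(n-1,\dots,1,0)$. The Weyl and Harish-Chandra--Itzykson--Zuber formulas give (see \cite{Sr})
\[
\frac{s_\mu(\ex^{x_1},\dots,\ex^{x_n})}{s_\mu(1,\dots,1)}
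=I\big(\operatorname{diag}x,\operatorname{diag}(\mu+\rho)\big)\prod_{i<j}\frac{x_i-x_j}{\ex^{x_i}-\ex^{x_j}}.
\]
Choose $\mu_i=\lfloor R\lambda_i(B)\rfloor$. As $R\to\infty$, the quantity $F_\mu(A/R)-F_\mu(0)$ tends to $\log I(A,B)$, and by \eqref{gt} its modulus is at most $\|A\|\Tr B$. Apply \eqref{ineq}, which is an equality for trivial $\mu$, to $H/R,X/R,Y/R$, and use dominated convergence.
\end{proof}

\section{Examples}

Throughout this section there is one sector. Thus $H$ is an arbitrary Hermitian matrix and $X\preceq Y$ means \eqref{c1}. We denote by $(e_i)$ the canonical basis and write $d_X(i,j)$ for $d_X(e_i,e_j)$.

\subsection{Real and complex couplings}

Let $(s_{ij})$ be a positive semidefinite symmetric matrix with nonnegative entries and $s_{12}>0$. Let $J$ be a matrix with $n^2$ independent real centered Gaussian entries of variances $s_{ij}$. For $\tau\in[-1,1]$ define
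\[
X^\tau\coloneqq\frac{\sqrt{1+\tau}}2\,(J+J^T)+\mathrm i\,\frac{\sqrt{1-\tau}}2\,(J-J^T).
\]
The matrix $X^1$ is real, and lowering $\tau$ breaks time reversal symmetry. For $s_{ij}\equiv1$ this is the crossover \cite{PM} from the Gaussian orthogonal ensemble, at $\tau=1$, to the Gaussian unitary ensemble, at $\tau=0$. Diagonally dominant profiles give short range models on arbitrary graphs.

\begin{proposition}\label{cross}
For every Hermitian $H$ and every nontrivial $\mu$, the function $\tau\mapsto\E F_\mu(H+X^\tau)$ is strictly increasing and $\tau\mapsto\E G_\mu(H+X^\tau)$ is nondecreasing.
\end{proposition}

\begin{proof}
We have $\E X^\tau_{ij}\overline{X^\tau_{kl}}=s_{ij}(\delta_{ik}\delta_{jl}+\tau\delta_{il}\delta_{jk})$. Hence
\[
r_{X^\tau}(u,v)=\sum_{i,j}s_{ij}|u_i|^2|v_j|^2+\tau\sum_{i,j}s_{ij}\,\overline{u_iv_i}\,u_jv_j.
\]
The last sum is nonnegative. For the pair $u,v=(e_1\pm\mathrm ie_2)/\sqrt2$ it equals $(s_{11}+s_{22}+2s_{12})/4>0$. The statement follows from Theorem \ref{main}.
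\end{proof}

For the same pair, $d^2_{X^\tau}(u,v)=2(1-\tau)s_{12}$ is strictly \emph{decreasing} in $\tau$. So the first two conditions in \eqref{chain} both fail.

The unitary ensemble provides a quantum version of the error bound of \cite{Ch}, with $n$ in place of $\log n$.

\begin{corollary}
Let $X,Y$ be Gaussian Hamiltonians and $\gamma\ge0$. If $r_X\le r_Y+\gamma$ on all orthonormal pairs, then for all $H$ and $\mu$
\[
\E F_\mu(H+X)\le\E F_\mu(H+Y)+2|\mu|\sqrt{\gamma n}.
\]
The constant $2$ cannot be replaced by a smaller constant independent of $n$.
\end{corollary}

\begin{proof}
Take $s_{ij}\equiv1$ and let $W$ be a copy of $X^0$ independent of $Y$. Then $r_W\equiv1$, so $X\preceq Y+\sqrt\gamma\,W$. By Weyl's inequality and \eqref{gt}, $F_\mu(A+B)\le F_\mu(A)+|\mu|\lambda_1(B)$. Finally, $\E\lambda_1(W)\le\E\lambda_1(X^1)\le2\sqrt n$ by Proposition \ref{cross} and \cite[Theorem II.11]{DS}.

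For optimality take $X=W$, $Y=H=0$, $\gamma=1$ and $\mu=(1,0,\dots,0)$. The difference of the two expectations is at least $\E\lambda_1(W)-\log n$, which is at least $(2-o(1))\sqrt n$ by the semicircle law.
\end{proof}

\subsection{Off-diagonal disorder}

In the next example the covariances of $X$ and $Y$ are supported on orthogonal subspaces, and the condition reduces to finitely many inequalities on the classical metric. A centered complex Gaussian variable or matrix is called \emph{circular} if its law is invariant under multiplication by phases.

\begin{proposition}
Let $X$ be a diagonal Gaussian Hamiltonian. Let $Y$ be Hermitian, with zero diagonal and independent circular Gaussian entries $Y_{ij}$ for $i<j$. Then $X\preceq Y$ if and only if $d_X^2(i,j)\le2\,\E|Y_{ij}|^2$ for all $i<j$.
\end{proposition}

\begin{proof}
Let $u,v$ be orthonormal and $z_i\coloneqq\bar u_iv_i$, so that $\sum_iz_i=0$. Then
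\begin{align*}
r_X(u,v)&=-\sum_{i<j}d_X^2(i,j)\operatorname{Re}(z_i\bar z_j)\le\sum_{i<j}d_X^2(i,j)|z_i||z_j|,\\
r_Y(u,v)&=\sum_{i<j}\E|Y_{ij}|^2\big(|u_iv_j|^2+|u_jv_i|^2\big)\ge2\sum_{i<j}\E|Y_{ij}|^2|z_i||z_j|.
\end{align*}
Both inequalities are equalities for $u,v=(e_i\pm e_j)/\sqrt2$, and then only one term is present in each sum.
\end{proof}

For rectangular complex matrices we obtain a comparison of norms that requires only the variances of the process $(u,Xv)$, with no assumption on its increments.

\begin{proposition}
Let $X,Y$ be circular Gaussian $p\times q$ matrices, with arbitrary correlations between the entries. Suppose that
\[
\E|(u,Xv)|^2\le\E|(u,Yv)|^2\qquad\forall\,u\in\mathbb C^p,\ v\in\mathbb C^q.
\]
Then $\E\|A+X\|\le\E\|A+Y\|$ for every complex $p\times q$ matrix $A$. The same holds for the sum of the $k$ largest singular values, for each $k\le\min(p,q)$.
\end{proposition}

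\begin{proof}
Let $\widehat X\coloneqq\left(\begin{smallmatrix}0&X\\X^*&0\end{smallmatrix}\right)$. For $u=u'\oplus u''$ and $v=v'\oplus v''$ we have $\widehat X_{uv}=(u',Xv'')+\overline{(v',Xu'')}$. By circularity $\E[(u',Xv'')(v',Xu'')]=0$, so
\[
r_{\widehat X}(u,v)=\E|(u',Xv'')|^2+\E|(v',Xu'')|^2.
\]
Hence $\widehat X\preceq\widehat Y$. The $k$ largest eigenvalues of $\widehat A+\widehat X$ are the $k$ largest singular values of $A+X$. Apply Theorem \ref{main} to $G_\mu$ with $\mu=(1^k,0^{p+q-k})$.
\end{proof}

\subsection{Mean field spin glasses}

In the examples above, many matrix entries are random. The disorder of a spin glass lies instead in a small space of matrices, and in this case the condition becomes rigid.

\begin{proposition}\label{nogo}
Let $\mathcal S$ be a complex vector space of $n\times n$ matrices containing $\mathbb I$. Suppose that, for some unit vector $u$, the map $B\mapsto Bu$ is injective on $\mathcal S$. Let $X,Y$ be Gaussian Hamiltonians with values in $\mathcal S$. Then $X\preceq Y$ if and only if $Y^\circ$ has the law of $X^\circ+W$, for some Gaussian Hamiltonian $W$ independent of $X$.
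\end{proposition}

\begin{proof}
Rates add under independent sums, which gives the ``if'' part. Conversely, suppose $X\preceq Y$ and let $K$ be Hermitian and traceless. By injectivity, $Bu\mapsto\Tr KB$ is a well defined linear functional on $\mathcal Su$. So there is $v\in\mathbb C^n$ with $\Tr KB=(v,Bu)$ for all $B\in\mathcal S$. The choice $B=\mathbb I$ shows that $v\perp u$. Therefore
\[
Q(K)=\E|(v,Yu)|^2-\E|(v,Xu)|^2\ge0.
\]
Let $W$ be a traceless Gaussian Hamiltonian whose covariance is $Q$ restricted to the traceless matrices.
\end{proof}

\begin{corollary}\label{pyth}
Let $X,Y$ be diagonal Gaussian Hamiltonians. Then $\E\log\Tr\ex^{H+X}\le\E\log\Tr\ex^{H+Y}$ for every Hermitian $H$ if and only if there are points $y_1,\dots,y_n\in\mathbb R^n$ such that
\begin{equation}\label{eucl}
d_Y^2(i,j)=d_X^2(i,j)+|y_i-y_j|^2\qquad\forall\,i,j.
\end{equation}
\end{corollary}

\begin{proof}
By Theorem \ref{main}, the inequality for all $H$ is equivalent to $X\preceq Y$. Proposition \ref{nogo} applies to the diagonal matrices, with $u=n^{-1/2}(1,\dots,1)$. If $X\preceq Y$, it gives $d_Y^2=d_X^2+d_W^2$. The variables $W_{ii}$ are $n$ points of a real Hilbert space, so \eqref{eucl} holds.

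Conversely, assume \eqref{eucl}. Let $W$ be diagonal with entries $(y_i,g)$, where $g$ is a standard Gaussian vector independent of $X$. By Lemma \ref{rigid} for $n$ sectors, $Y^\circ$ and $(X+W)^\circ$ have the same law. Hence $X\preceq Y$.
\end{proof}

Consider the Sherrington--Kirkpatrick energy $U_N(\sigma)=N^{-1/2}\sum_{i,j}J_{ij}\sigma_i\sigma_j$, with independent standard Gaussian couplings. We regard it as a diagonal matrix indexed by $\sigma\in\{-1,1\}^N$. Let $Y=U_N$, and let $X=U_{N_1}+U_{N_2}$ be the sum of independent models on the first $N_1\ge2$ spins and on the remaining $N_2\ge1$.

The super-Pythagorean relation of \cite{BG} states that $d_X(\sigma,\sigma')\le d_Y(\sigma,\sigma')$. However, the coefficient of $\sigma_1\sigma_2$ has variance $2/N_1$ in $X$ and only $2/N$ in $Y$. Thus $Y^\circ$ is not obtained from $X^\circ$ by adding independent noise. By Proposition \ref{nogo} and Theorem \ref{main}, at every temperature there is a Hermitian $H$ for which the Guerra--Toninelli inequality is reversed.

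\begin{remark}
Proposition \ref{nogo} also applies to noncommuting local disorder. Let $\mathcal S$ be spanned by the $D$ tensor products of Pauli matrices acting on at most $k$ of $N$ spins, identity included. Suppose $D^2\le2^N$, which holds for fixed $k$ and large $N$. For a uniformly distributed unit vector $u$ and two distinct products $P,P'$, we have $\E|(Pu,P'u)|^2=(2^N+1)^{-1}$. The mean squared Hilbert--Schmidt distance between the identity and the Gram matrix of the vectors $Pu$ is then less than one. So these vectors are linearly independent for some $u$.
\end{remark}

\begin{remark}
The failure of the classical condition can be extensive, even for a transverse field $H=b\sum_i\sigma^x_i$ with $b>0$. Let $X(\sigma)=\beta\sum_ig_i\sigma_i$, with independent standard Gaussian $g_i$. Let the $Y(\sigma)$ be independent centered Gaussian variables of variance $2\beta^2N$. Then $d_X^2(\sigma,\sigma')\le4\beta^2N=d_Y^2(\sigma,\sigma')$ for $\sigma\neq\sigma'$.

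By \cite{MW1} and Gaussian concentration, $N^{-1}\E\log\Tr\ex^{H+Y}$ converges to the larger of $\log(2\cosh b)$ and the pressure of the classical random energy model. The latter is at most $\log2+\beta^2$. For $0<\beta^2<\log\cosh b$ the limit is therefore $\log(2\cosh b)$, whereas
\[
N^{-1}\E\log\Tr\ex^{H+X}=\E\log\Big(2\cosh\sqrt{b^2+\beta^2g_1^2}\Big)>\log(2\cosh b).
\]
\end{remark}

\section*{Appendix}
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

We prove here the two auxiliary facts used in Section 2. The first consists of classical inequalities for hyperbolic functions.

\begin{lemma}\label{hyp}
The functions \eqref{phipsi} satisfy $0\le\phi'\le1$ and $(\phi+\psi)'\ge0$ on $(0,\infty)$.
\end{lemma}

\begin{proof}
We have $\phi'(y)\sinh^2y=\sinh y\cosh y-y\ge0$. This is at most $\sinh^2y$, because $\sinh y\,(\cosh y-\sinh y)=(1-\ex^{-2y})/2\le y$. Next, using $4\cosh y\sinh^2y=\cosh3y-\cosh y$,
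\begin{align*}
(\phi+\psi)'(y)\sinh^3y&=\cosh y\sinh^2y+y\sinh y-2y^2\cosh y\\
&=\sum_{k\ge0}\Big(\frac{9^k-1}4-8k^2+6k\Big)\frac{y^{2k}}{(2k)!}.
\end{align*}
The coefficients vanish for $k=0,1,2$. They are positive for $k\ge3$, where $9^k>32k^2$.
\end{proof}

\begin{lemma}\label{basis}
Let the sectors be arbitrary and let $X\preceq Y$. Suppose that in some adapted basis $d_X(e_i,e_j)=d_Y(e_i,e_j)$ and $r_X(e_i,e_j)=r_Y(e_i,e_j)$ for all $i\ne j$. Then $X^\circ$ and $Y^\circ$ have the same law.
\end{lemma}

\begin{proof}
Let $V$ be a sector of dimension $m\ge2$, and let $B$ be Hermitian on $V$. By Schur's lemma, the average of $|B_{uv}|^2$ over uniformly distributed orthonormal pairs in $V$ is $(m^2-1)^{-1}$ times
\[
\Tr B^2-\frac1m(\Tr B)^2=\sum_{i\ne j}|B_{ij}|^2+\frac1m\sum_{i<j}(B_{ii}-B_{jj})^2,
\]
where the sums run over the basis vectors in $V$. By the hypothesis, the continuous nonnegative function $r_Y-r_X$ has average zero on these pairs, so it vanishes. Lemma \ref{rigid}, applied to the restrictions to $V$, shows that $Q$ vanishes on the traceless Hermitian matrices supported on $V$. This is also true, trivially, when $m=1$.

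Now let $u\in V$ and $v\in V'$ be unit vectors in different sectors. Let $\omega,\omega'$ be the projections on $V,V'$ divided by their traces, and write $P_u=\omega+T_u$ and $P_v=\omega'+T_v$. Since $Q(T_u)=Q(T_v)=0$,
\[
Q(P_u-P_v)=Q(\omega-\omega')+2Q(\omega-\omega',T_u-T_v)-2Q(T_u,T_v).
\]
Choose $u$ and $v$ independently, either uniformly among the basis vectors of their sectors or uniformly on the unit spheres. In both cases $T_u$ and $T_v$ have mean zero, so the mean of $Q(P_u-P_v)$ is $Q(\omega-\omega')$. The first choice shows that this number is zero. The second choice and \eqref{c2} then give $d_X(u,v)=d_Y(u,v)$ for all such $u,v$. Thus $Y\preceq X$, and Lemma \ref{rigid} completes the proof.
\end{proof}

\end{document}
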